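\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{Optimal Competitive Ratios for Fairness Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal deterministic competitive ratio in the adversarial fairness resolution model of Awasthi, Cortes, Mansour and Mohri. For losses bounded by $B$, they proved a ratio of $2B+4$. We show that the exact value is $2+\varphi$, where $\varphi=(B+\sqrt{B^2+4})/2$. More generally, it is $r+(r-1)\varphi$ when an incompatibility can involve up to $r$ criteria. For randomized algorithms, we determine the optimal ratio to within an additive $1$, for all $r$ and $B$. For bipartite graphs, we obtain the randomized ratio $B+2$, which is within $1/2$ of optimal and is optimal as $B\to0$. All of our algorithms are efficient.
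\end{abstract}

\section{Introduction}

A deployed learning system is judged by many fairness criteria, and some of them cannot hold together \cite{KMR}. Its operator must choose which ones to enforce, and must revisit that choice as users complain. Awasthi, Cortes, Mansour and Mohri \cite{ACMM} turned this task into an online problem on a graph of incompatible criteria. Enforcing a criterion has a price, and complaints about a criterion that is not enforced cause a loss. Their main theorem for adversarial complaints \cite[Theorem~5]{ACMM} gives a deterministic algorithm with competitive ratio $2B+4$, when prices are at least one and losses are at most $B$. To our knowledge, this bound has not been improved.

How much must an operator lose by not knowing future complaints? We answer this question exactly for deterministic algorithms and nearly exactly for randomized ones. We also allow incompatibilities among up to $r$ criteria, so that graphs are the case $r=2$. The answers involve two functions of $B>0$:
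\begin{equation}\label{eq:constants}
\varphi=\frac{B+\sqrt{B^2+4}}{2},\qquad
\psi=\frac{1}{\E[\min(BN,1)]},
\end{equation}
where $N$ is an integer random variable with $\Pr[N\ge j]=(1+B)^{-j}$ for $j\ge0$. We have $1<\varphi<B+1$. The constant $\psi$ is the randomized ski-rental ratio. It equals $B+1$ for $B\ge1$ and tends to $e/(e-1)$ as $B\to0$.

Our main result is that the optimal deterministic ratio is $r+(r-1)\varphi$. We also show that the optimal randomized ratio lies between $(r-1)\psi$ and $(r-1)\psi+1$. Table~\ref{tab} gives the resulting bounds for graphs.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & Ratio & $B\to0$ & $B=1$ & $B=10$\\
\midrule
Deterministic \cite{ACMM} & $2B+4$ & $4$ & $6$ & $24$\\
Deterministic, optimal (Theorems~\ref{thm:det} and~\ref{thm:detlow}) & $2+\varphi$ & $3$ & $3.62$ & $12.10$\\
Randomized (Theorem~\ref{thm:rand}) & $1+\psi$ & $2.58$ & $3$ & $12$\\
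Randomized, bipartite (Theorem~\ref{thm:bip}) & $B+2$ & $2$ & $3$ & $12$\\
Randomized lower bound (Theorem~\ref{thm:biplow}) & $\max(2,B+\frac32)$ & $2$ & $2.5$ & $11.5$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios for incompatibility graphs.}\label{tab}
\end{table}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:det} treats deterministic algorithms, and Section~\ref{sec:rand} randomized ones. Section~\ref{sec:related} discusses earlier work and the ideas we borrow from it. Proofs are in the appendices.

\section{Fairness Resolution Model}\label{sec:model}

Let $V=\{1,\dots,k\}$ be the set of criteria, also called vertices. We are given a family of subsets of $V$ called \emph{conflicts}. Each conflict has at least two elements, and none contains another. The \emph{rank} is the largest size of a conflict. A \emph{state} is a set $S\subseteq V$ that contains no conflict, and its members are said to be \emph{fixed}. In rank two, the states are the independent sets of a graph. Fixing $i$ costs $c_i>0$, and unfixing is free. For a vector $w$, we write $w(S)$ for the sum of its coordinates in $S$.

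The initial state is $S_0=\emptyset$. In round $t$, an algorithm $\cA$ chooses a state $S_t$ and then sees a vector $\ell_t\ge0$ of complaint losses. Its total loss is
\[
\Loss(\cA)=\sum_{t=1}^T\Big[\ell_t(V\setminus S_t)+c(S_t\setminus S_{t-1})\Big].
\]
Let $\OPT$ be the least loss of any sequence of states. The algorithm is \emph{$\rho$-competitive} if $\E[\Loss(\cA)]\le\rho\cdot\OPT$ on every loss sequence chosen in advance. Our upper bounds need no additive constant. Our lower bounds hold even if one is allowed, and even if it depends on the conflicts.

We call the losses \emph{$B$-bounded} if $\ell_t(i)\le Bc_i$ for all $i$ and $t$. The assumptions $c_i\ge1$ and $\ell_t(i)\le B$ of \cite{ACMM} imply this condition. Our lower bounds use unit costs, so they hold under those assumptions too.

\textbf{Realizability.} In \cite{ACMM}, a vertex is unfixed only when one of its neighbors is fixed. This restriction costs nothing. Given independent sets $S_t$, form $S'_t$ from $S'_{t-1}$ by adding $S_t$ and deleting the neighbors of $S_t$. Then $S'_t\supseteq S_t$ and $S'_t\setminus S'_{t-1}\subseteq S_t\setminus S_{t-1}$, so the loss does not increase.

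A deterministic guarantee also survives if complaints about fixed vertices are never observed. Replacing those complaints by zero leaves the loss of the algorithm unchanged and cannot raise $\OPT$. Our randomized algorithms do use the whole vector $\ell_t$.

\section{Deterministic Setting}\label{sec:det}

We first describe a system of counters that certifies a lower bound on $\OPT$. We then derive an algorithm from the counters and show that it is optimal.

\subsection{Description}

Each vertex $i$ has a counter in $[0,c_i]$, which stores complaints that may justify fixing it. When every vertex of a conflict has a positive counter, we cancel the same amount from each. Any state leaves one of these vertices unfixed, so the cancelled amount can be charged to the offline solution. Figure~\ref{fig:counter} gives the update.

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} The conflicts, costs $c_i$, counters $x_{t-1}$ (with $x_0=0$), losses $\ell_t$.
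\begin{enumerate}
\item \emph{Add.} Set $z=x_{t-1}+\ell_t$.
\item \emph{Cancel.} While some conflict $e$ has $z(i)>0$ for all $i\in e$, subtract $\Delta=\min_{i\in e}z(i)$ from $z(i)$ for every $i\in e$.
\item \emph{Cap.} Set $x_t(i)=\min(z(i),c_i)$. Call $o_t(i)=z(i)-x_t(i)$ the \emph{overflow} at $i$.
\end{enumerate}}}
\caption{The counter update in round $t$.}\label{fig:counter}
\end{figure}

Each cancellation zeroes a coordinate, so a round has at most $k$ of them. The support of $x_t$ is always a state, and $0\le o_t\le\ell_t$. Let $a_t(i)=\max(x_t(i)-x_{t-1}(i),0)$ be the \emph{rise} of counter $i$. Let $Y$ be the sum of all the values $\Delta$ over the $T$ rounds, and put
\[
L=\sum_t\ell_t(V),\qquad O=\sum_t o_t(V),\qquad I=\sum_t a_t(V),\qquad X=x_T(V).
\]

\begin{lemma}\label{lem:counter}
If the rank is at most $r$, then
\[
\OPT\ge Y+X,\qquad L-O\le rY+X,\qquad I\le(r-1)Y+X.
\]
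Hence $L-O+\gamma I\le(r+(r-1)\gamma)\,\OPT$ for every $\gamma\ge0$.
\end{lemma}

An algorithm can therefore afford to pay for every complaint that does not overflow. It remains to charge the fixing costs, and any overflow that is paid, to the rises of the counters.

\subsection{Algorithm}

Consider a vertex of unit cost that is fixed once its counter reaches a threshold $\theta$. If the counter stops exactly at $\theta$, we pay $1/\theta$ per unit of rise. If a complaint of size $B$ arrives just below the threshold and fills the counter, the fix and the overflow together cost about $\theta+B$, for one unit of rise. The two rates agree at $\theta=1/\varphi$, since $\varphi=B+1/\varphi$. This gives the algorithm of Figure~\ref{fig:det}. When complaints arrive one at a time, it fixes at most one vertex per round.

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} The conflicts, costs $c_i$, the bound $B$.
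\begin{enumerate}
\item Set $S_1=\emptyset$.
\item For $t=1,2,\dots$, play $S_t$, compute $x_t$ as in Figure~\ref{fig:counter}, and set
\[
S_{t+1}=\{i\in S_t: x_t(i)>0\}\cup\{i: x_t(i)\ge c_i/\varphi\}.
\]
\end{enumerate}}}
\caption{Deterministic algorithm with ratio $r+(r-1)\varphi$.}\label{fig:det}
\end{figure}

\begin{theorem}\label{thm:det}
For rank at most $r$ and $B$-bounded losses, the algorithm of Figure~\ref{fig:det} is $(r+(r-1)\varphi)$-competitive. In particular, its ratio on graphs is at most $2+\varphi<B+3$.
\end{theorem}

The bound is attained for every $B$ and on every family of conflicts. The adversary always complains about a vertex that the algorithm has left unfixed. It brings the counter of that vertex up to $1/\varphi$, and then sends complaints of size $B$.

\begin{theorem}\label{thm:detlow}
Take any $B>0$ and any family of conflicts of rank $r$, with unit costs. No deterministic algorithm has ratio below $r+(r-1)\varphi$ on $B$-bounded losses, even with one complaint per round.
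\end{theorem}

\subsection{Beyond bounded losses}

The dependence on $B$ arises because $S_t$ is chosen before $\ell_t$ is seen. It disappears when the order is reversed.

\begin{corollary}\label{cor:look}
If $\ell_t$ is revealed before $S_t$ is chosen, there is a deterministic $(2r-1)$-competitive algorithm for rank at most $r$ and arbitrary nonnegative losses.
\end{corollary}

One instance is \emph{file caching with rejection}. Files have retrieval costs and positive integer sizes, and the cache has size $\kappa$. A request for an absent file is either served, by loading the file, or rejected at a penalty that comes with the request. Epstein et al.\ \cite{EILN} proved a deterministic lower bound of $2\kappa+1$. They matched it in special cases, and obtained $2\kappa+2$ for general sizes and costs. A minimal set of files that does not fit in the cache has at most $\kappa+1$ members. Corollary~\ref{cor:look} thus gives the optimal ratio $2\kappa+1$ in general.

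The proofs for this section are in Appendix~\ref{app:det}.

\section{Randomized Setting}\label{sec:rand}

\subsection{Algorithm}

The counters do not depend on the states played, so we can keep them and randomize only the threshold. With $N$ as in \eqref{eq:constants}, define
\[
H(u)=\E[\min(BN,u)],\qquad p(y)=1-\psi H(1-y).
\]
The function $p$ increases from $p(0)=0$ to $p(1)=1$. The algorithm of Figure~\ref{fig:rand} keeps $i$ fixed with probability $p(x_t(i)/c_i)$.

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} The conflicts, costs $c_i$, the bound $B$.
\begin{enumerate}
\item Draw $U$ uniformly from $(0,1)$ and set $S_1=\emptyset$.
\item For $t=1,2,\dots$, play $S_t$, compute $x_t$, and set $S_{t+1}=\{i: p(x_t(i)/c_i)>U\}$.
\end{enumerate}}}
\caption{Randomized algorithm with ratio $1+(r-1)\psi$.}\label{fig:rand}
\end{figure}

\begin{theorem}\label{thm:rand}
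For rank at most $r$ and $B$-bounded losses, the algorithm of Figure~\ref{fig:rand} is $(1+(r-1)\psi)$-competitive.
\end{theorem}

In caching with rejection, randomization makes the ratio logarithmic in the cache size \cite{EILN}. One might expect a logarithmic dependence on $r$ here. In fact, not even the coefficient $\psi$ can be lowered. We construct a hidden set containing a $1/(r-1)$ fraction of a large pool of vertices. The offline solution only ever unfixes this part of the pool. An online algorithm cannot locate it, and is repeatedly forced to unfix almost the whole pool.

\begin{theorem}\label{thm:randlow}
For all $r\ge2$ and $B,\epsilon>0$, there is a family of conflicts of rank $r$, with unit costs, on which no randomized algorithm has ratio below $(r-1)\psi-\epsilon$ for $B$-bounded losses.
\end{theorem}

\subsection{Beyond counters}

On a bipartite graph with sides $V_1$ and $V_2$, we can do better when $B$ is small. Let $W_t(S)$ be the least cost of serving $t$ rounds and then moving to $S$:
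\begin{equation}\label{eq:work}
W_0(S)=c(S),\qquad W_t(S)=\min_{S'}\big[W_{t-1}(S')+\ell_t(V\setminus S')+c(S\setminus S')\big].
\end{equation}
The algorithm of Figure~\ref{fig:bip} minimizes this work function after refunding complementary random fractions of the fixing costs on the two sides. It does not need to know $B$.

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} A bipartite graph with sides $V_1,V_2$, costs $c_i$.
\begin{enumerate}
\item Draw $\lambda$ uniformly from $(0,1)$. Let $\pi_\lambda(S)=\lambda\,c(S\cap V_1)+(1-\lambda)\,c(S\cap V_2)$.
\item In round $t$, play a state $S_t$ that minimizes $W_{t-1}(S)-\pi_\lambda(S)$.
\end{enumerate}}}
\caption{Randomized algorithm for bipartite graphs with ratio $B+2$.}\label{fig:bip}
\end{figure}

\begin{theorem}\label{thm:bip}
For bipartite graphs and $B$-bounded losses, the algorithm of Figure~\ref{fig:bip} is $(B+2)$-competitive. Round $t$ requires one minimum cut computation on $O(kt)$ nodes.
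\end{theorem}

\begin{theorem}\label{thm:biplow}
For every $B>0$, there is a star with unit costs on which no randomized algorithm has ratio below $\max(2,B+\frac32)$ for $B$-bounded losses.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:rand}.

\section{Related Work}\label{sec:related}

The closest work is \cite{ACMM}, whose model was later recast for general competing objectives \cite{ACMM2}. Its adversarial algorithm gives each newly fixed vertex a barrier, which complaints at the neighbors wear down. Our counters develop that idea. They merge the barrier and the accumulated loss into one quantity, whose support is always a state. The same papers study a stochastic setting. Cortes, Mansour and Mohri \cite{CMM} extend it to continuous states and prove regret bounds. We do not revisit that setting.

Subtracting equal amounts along a violated constraint is the local-ratio method of Bar-Yehuda and Even \cite{BE}. Online forms of it include the Landlord algorithm of Young \cite{Young} and the covering algorithm of Koufogiannakis and Young \cite{KY}. Black and Sleator \cite{BS} used counters that are decreased by competing requests to obtain ratio $3$ for page migration on uniform networks, which corresponds to a complete graph here. Doron-Arad and Naor \cite{DN} study paging under general feasibility constraints, where every request must be served. They too measure an instance by its largest minimal infeasible set. Buchbinder, Chen and Naor \cite{BCN} give logarithmic ratios for covering with service and movement costs, when costs are seen before acting.

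A single conflict with unit costs is a uniform metrical task system. The ratio $2r-1$ of Corollary~\ref{cor:look} is the optimal ratio for that case, found by Borodin, Linial and Saks \cite{BLS}. Theorem~\ref{thm:detlow} refines their adversary, which always charges the current state, so as to capture the exact effect of $B$.

The threshold distribution in Theorem~\ref{thm:rand} comes from randomized ski rental \cite{KMMO}. Lu, Xiao and Fang \cite{LXF} merge components in random orientations to prove a lower bound of $2$ for online vertex cover. Theorem~\ref{thm:randlow} uses a merging scheme of this kind, with $r-1$ classes, against algorithms that can undo their decisions. Minimizing a work function with a random linear bias is the Randomly Biased Greedy method of Andrew et al.\ \cite{Andrew}. Ratio $2$ is known for convex costs on a line \cite{Bansal}, and ratio $2+1/(2D)$ for the migration of a page of size $D$ on a tree \cite{CLRW}. Theorem~\ref{thm:bip} carries the method to the lattice of independent sets of a bipartite graph, using the monotonicity argument of Topkis \cite{Topkis}.

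\section{Conclusion}

The deterministic competitive ratio of fairness resolution is exactly $r+(r-1)\varphi$, and one counter per criterion suffices to attain it. The randomized ratio is determined only up to an additive $1$, and closing this gap remains open. The simplest unresolved case is that of general graphs as $B\to0$, where the ratio lies between $2$ and $1+e/(e-1)$.

\appendix

\section{Deterministic Setting}\label{app:det}

\begin{restated}{Lemma~\ref{lem:counter}}
For rank at most $r$, we have $\OPT\ge Y+X$, $L-O\le rY+X$ and $I\le(r-1)Y+X$. Hence $L-O+\gamma I\le(r+(r-1)\gamma)\,\OPT$ for $\gamma\ge0$.
\end{restated}
\begin{proof}
Follow an optimal sequence of states alongside the counters. Let $S^*$ be its current state, $z$ the current counter vector, and $Y'$ the sum of the values $\Delta$ so far. We claim that the loss it has paid so far is at least
\[
\Phi=Y'+z(V\setminus S^*)+c(S^*).
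\]
Initially $\Phi=0$. There are four kinds of change.
\begin{itemize}
\item The state $S^*$ changes between updates, when $0\le z\le c$. Fixing $i$ raises $\Phi$ by $c_i-z(i)\le c_i$. Unfixing $i$ changes it by $z(i)-c_i\le0$.
\item Adding $\ell_t$ raises $\Phi$ by $\ell_t(V\setminus S^*)$, which the optimal sequence pays.
\item A cancellation on $e$ raises $Y'$ by $\Delta$. Since $e\not\subseteq S^*$, it lowers $z(V\setminus S^*)$ by at least $\Delta$.
\item Capping does not raise $\Phi$.
\end{itemize}
This proves the claim. At the end $\Phi\ge Y+X$, because $x_T\le c$.

Every unit of loss is cancelled, overflows, or remains in a counter. A cancellation removes $|e|\Delta\le r\Delta$ units, so $L\le rY+O+X$.

Next, $I-X=\sum_{t,i}\max(x_{t-1}(i)-x_t(i),0)$. The term $(t,i)$ is at most the amount cancelled at $i$ in round $t$, and it vanishes if $x_{t-1}(i)=0$. The support of $x_{t-1}$ is a state, so every conflict contains a vertex with $x_{t-1}(i)=0$. Each cancellation thus accounts for at most $(r-1)\Delta$ of the sum, and $I-X\le(r-1)Y$.

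Finally, $L-O+\gamma I\le(r+(r-1)\gamma)Y+(1+\gamma)X\le(r+(r-1)\gamma)(Y+X)$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:det}}
For rank at most $r$ and $B$-bounded losses, the algorithm of Figure~\ref{fig:det} is $(r+(r-1)\varphi)$-competitive.
\end{restated}
\begin{proof}
The set $S_{t+1}$ lies in the support of $x_t$, so it is a state. Call $(i,t)$, with $t\le T$, a \emph{fix} if $i\in S_{t+1}\setminus S_t$. If $i\notin S_t$ and $o_t(i)>0$, then $x_t(i)=c_i$, so $(i,t)$ is a fix. Since $o_t\le\ell_t$, it follows that
\[
\Loss(\cA)\le L-O+\sum_{\text{fixes }(i,t)}\big(c_i+o_t(i)\big).
\]
Every fix satisfies $c_i+o_t(i)\le\varphi\,x_t(i)$. When $o_t(i)=0$, this is the threshold condition. When $o_t(i)>0$, we use that $i\notin S_t$ implies $x_{t-1}(i)<c_i/\varphi$:
\[
c_i+o_t(i)\le x_{t-1}(i)+\ell_t(i)\le(1/\varphi+B)c_i=\varphi c_i=\varphi\,x_t(i).
\]
The counter of $i$ starts at zero and returns to zero between any two fixes of $i$. Hence the sum of $x_t(i)$ over all fixes is at most $I$. We obtain $\Loss(\cA)\le L-O+\varphi I$, and Lemma~\ref{lem:counter} applies.
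\end{proof}

\begin{restated}{Theorem~\ref{thm:detlow}}
On any family of rank $r$ with unit costs, no deterministic algorithm has ratio below $\rho=r+(r-1)\varphi$ for $B$-bounded losses, even with one complaint per round.
\end{restated}
\begin{proof}
Let $e$ be a conflict of size $r$ and let $\theta=1/\varphi$. The adversary simulates the algorithm and the counters. In round $t$ it picks a target $v_t\in e\setminus S_t$, keeping $v_t=v_{t-1}$ whenever possible. Only the target receives a complaint, of size
\[
\ell_t(v_t)=\begin{cases}\min\big(B,\ \theta-x_{t-1}(v_t)\big)&\text{if }x_{t-1}(v_t)<\theta,\\ B&\text{otherwise.}\end{cases}
\]
All cancellations take place on $e$. Some counter in $e$ is zero at the start of each round, so a cancellation requires $x_{t-1}(v_t)=0$. It then lowers each of the other $r-1$ counters by exactly $\Delta$. Consequently, the counter of the current target never falls, no other counter rises, and
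\begin{equation}\label{eq:exact}
L=rY+O+X,\qquad I=(r-1)Y+X.
\end{equation}

\emph{The online loss.} Split the rounds into $P$ maximal phases with a constant target. Let $I'$ and $O'$ be the total rise and overflow in one phase. We claim that $1+O'\ge\varphi I'$. If every round of the phase starts with the target's counter below $\theta$, that counter never exceeds $\theta$, so $\varphi I'\le1$. Otherwise some round has no cancellation and has overflow at least $\theta+B-1=\varphi-1$, while $I'\le1$. Summing the claim over phases gives $P+O\ge\varphi I$.

The algorithm pays for every complaint. It also pays $1$ at each change of target, because it has just fixed the previous one. By \eqref{eq:exact},
\[
\Loss(\cA)\ge L+P-1\ge rY+\varphi I-1\ge\rho Y-1.
\]
A complaint smaller than $\min(B,\theta)$ brings a positive counter exactly to $\theta$. The next round then has a change of target or a complaint of size $B$. Thus any two consecutive rounds cost at least $\min(B,\theta)$, and $\Loss(\cA)\to\infty$ as $T\to\infty$.

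\emph{The offline loss.} Each set $e\setminus\{i\}$ with $i\in e$ is a state. Let $w_t(i)$ be the least cost of serving $t$ rounds using only these states and then moving to $e\setminus\{i\}$. Then $w_0(i)=r-1$ and
\[
w_t(i)=\min\Big(w_{t-1}(i)+\ell_t(i),\ 1+\min_{j\in e}\big[w_{t-1}(j)+\ell_t(j)\big]\Big).
\]
Write $z=x_{t-1}+\ell_t$ and $\Delta_t=\min_{j\in e}z(j)$. The counter update is $x_t(i)=\min(z(i),1+\Delta_t)-\Delta_t$. By induction, $w_t(i)=r-1+\sum_{s\le t}\Delta_s+x_t(i)$. Some counter in $e$ is zero, so $\OPT\le r-1+Y$.

We conclude that $\Loss(\cA)\ge\rho\,\OPT-\rho(r-1)-1$. As $\Loss(\cA)\to\infty$, no smaller ratio is possible with any additive constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:look}]
Compute $x_t$ first, and play $S_t=\{i\in S_{t-1}:x_t(i)>0\}\cup\{i:x_t(i)=c_i\}$. This set lies in the support of $x_t$. It contains every vertex that overflows in round $t$, so the complaints cost at most $L-O$. Each time $i$ is fixed, its counter has climbed from $0$ to $c_i$ since the previous fix of $i$, or since the start. The fixing costs therefore total at most $I$. Apply Lemma~\ref{lem:counter}, which needs no bound on the losses, with $\gamma=1$.
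\end{proof}

\section{Randomized Setting}\label{app:rand}

Throughout this appendix, $q=1/(1+B)$.

\subsection{General case}

\begin{restated}{Theorem~\ref{thm:rand}}
For rank at most $r$ and $B$-bounded losses, the algorithm of Figure~\ref{fig:rand} is $(1+(r-1)\psi)$-competitive.
\end{restated}
\begin{proof}
Since $p(0)=0$, the set $S_{t+1}$ lies in the support of $x_t$ and is a state. The function $H$ is concave and nondecreasing. It satisfies $H(u)=qu$ for $0\le u\le B$. Since $N$ is memoryless, it also satisfies $H(u)=q(B+H(u-B))$ for $u\ge B$. These facts imply
\begin{equation}\label{eq:H}
(1+a)H(u)-H(u-a)\le a\qquad\text{for }0\le a\le\min(B,u).
\end{equation}
Indeed, the left side is convex in $a$ and vanishes at $a=0$, so it suffices to check $a=\min(B,u)$. If $u\ge B$, there is equality. If $u<B$, the left side is $(1+u)qu\le u$.

Charge to the pair $(i,t)$ the complaint loss at $i$ in round $t$, together with the cost of fixing $i$ for round $t+1$. Measure all quantities in units of $c_i$. Write $\ell,o,a$ for $\ell_t(i),o_t(i),a_t(i)$, and let $u=1-x_{t-1}(i)$. The expected charge is
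\[
\psi H(u)\,\ell+\psi\big(H(u)-H(u-a)\big),
\]
where $\psi H(u)\le1$. We claim that it is at most $\ell-o+(\psi-1)a$.

Suppose that $a=0$. If $o=0$, the claim is immediate. If $o>0$, the counter is full and did not rise, so $u=0$ and the charge is zero.

Suppose that $a>0$. Then $\ell=d+a+o$, where $d\ge0$ is the amount cancelled at $i$. In particular, $a+o\le B$. The charge is at most
\[
d+\psi\big[(1+a+o)H(u)-H(u-a)\big],
\]
so it suffices to bound the bracket by $a$. If $o=0$, this is \eqref{eq:H}. If $o>0$, then $u=a\le B$, and the bracket is at most $(1+B)qa=a$.

Summing over all pairs gives $\E[\Loss(\cA)]\le L-O+(\psi-1)I$. Apply Lemma~\ref{lem:counter} with $\gamma=\psi-1\ge0$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:randlow}}
For all $r\ge2$ and $B,\epsilon>0$, some family of rank $r$ with unit costs admits no randomized ratio below $(r-1)\psi-\epsilon$ for $B$-bounded losses.
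\end{restated}
\begin{proof}
Let $f=r-1$. Take integers $M\ge2$ and $J,Q\ge1$, and put $D=JQ$.

\emph{The conflicts.} Let $\Omega$ be the set of leaves of a complete $M$-ary tree of depth $D$. A \emph{block of level $d$} is the set of $M^d$ leaves below a node of height $d$. The \emph{pool} is the set of vertices $\Omega\times\Z_f$, of size $n=fM^D$. A \emph{pattern} on a block $\beta$ is a map $\sigma:\beta\to\Z_f$, taken up to the addition of a constant. It partitions $\beta\times\Z_f$ into the $f$ \emph{classes}
\[
\{(\omega,\sigma(\omega)+b):\omega\in\beta\},\qquad b\in\Z_f.
\]
For every block of level at least one and every pattern on it, add a \emph{guard} vertex. A conflict consists of a guard and one vertex from each of its classes. All conflicts have size $r$. Whenever a guard is fixed, one of its classes is entirely unfixed.

\emph{The losses.} Draw $\sigma:\Omega\to\Z_f$ uniformly. There are $D$ \emph{stages}. In stage $d$, a guard is \emph{active} if its block has level $d$ and its pattern is the one induced by $\sigma$. The stage lasts $\lceil n/B\rceil$ rounds, and in each of them every active guard receives loss $B$. Group the stages into $Q$ \emph{sweeps} of $J$ consecutive stages. After each sweep, insert a \emph{burst}: for an independent copy of $N$, give loss $B$ to every pool vertex for $N$ rounds, and end with one round of zero loss. All other losses are zero.

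\emph{The offline loss.} Let $A=\{(\omega,\sigma(\omega)):\omega\in\Omega\}$, a set of size $n/f$. Keep the rest of the pool fixed throughout, at cost at most $n$. During a stage, fix the active guards, and leave $A$ and all other guards unfixed. This is a state, because every active guard has a class inside $A$. The guards cost $\sum_{d=1}^D M^{D-d}\le n$ in total. During a burst, unfix the guards, and fix $A$ if and only if $BN>1$. Hence
\begin{equation}\label{eq:off}
\E[\OPT]\le2n+\frac{Qn}{f\psi}.
\end{equation}

\emph{One stage.} Fix a deterministic online algorithm, started from any state. A pool vertex \emph{survives} if it has been fixed in every round of the current sweep so far. At the start of a sweep, all $n$ vertices survive. Let $K$ and $K'$ be the sets of survivors before and after stage $d$.

Condition on the patterns of $\sigma$ on the blocks of level $d-1$, and on the lengths of the earlier bursts. This determines all losses before stage $d$, and therefore $K$. On each block of level $d-1$, the map $\sigma$ is now a fixed representative plus a shift. These shifts are independent and uniform in $\Z_f$. For a block $\beta$ of level $d$, let
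\[
Z_{\beta,b}=\big|\{\omega\in\beta:(\omega,\sigma(\omega)+b)\in K\}\big|,\qquad
\mu_\beta=|K\cap(\beta\times\Z_f)|/f.
\]
For each $b$, the variable $Z_{\beta,b}$ has mean $\mu_\beta$. It is a sum of $M$ independent terms in $[0,M^{d-1}]$, so its standard deviation is at most $M^{d-1/2}$. Therefore
\[
\E\Big[\min_b Z_{\beta,b}\Big]\ge\mu_\beta-\sum_b\E|Z_{\beta,b}-\mu_\beta|\ge\mu_\beta-fM^{d-1/2}.
\]
Let $\Gamma$ be the complaint loss that the algorithm pays on guards in this stage. We have
\[
|K'|\le|K|-\sum_\beta\min_b Z_{\beta,b}+\Gamma.
\]
Indeed, if every active guard is fixed in some round of the stage, then each block loses a whole class. If not, then $\Gamma\ge n\ge|K'|$, while the sum is at most $|K|$. There are $M^{D-d}$ blocks, so taking expectations gives
\[
\E|K'|\le(1-1/f)\,\E|K|+n/\sqrt M+\E[\Gamma].
\]

\emph{One sweep and its burst.} Put $\delta=(1-1/f)^J+J/\sqrt M$ and iterate the last inequality. The expected number of survivors at the end of a sweep is at most $\delta n$ plus the expected complaint loss on guards during that sweep.

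Condition on the losses up to the end of the sweep, and consider a pool vertex that has not survived. If it is fixed in the last round of the sweep, the algorithm has paid $1$ for it within the sweep. Otherwise, let $j\in\{0,1,\dots,\infty\}$ be the number of burst complaints after which the algorithm would first fix it. For finite $j$, its expected cost during the burst is at least
\[
B\,\E[\min(N,j)]+\Pr[N\ge j]=B\sum_{s=1}^jq^s+q^j=1.
\]
For $j=\infty$, it is $B\,\E[N]=1$. Adding the loss on guards, the sweep and its burst cost at least $(1-\delta)n$ in expectation. Thus
\begin{equation}\label{eq:on}
\E[\Loss(\cA)]\ge Q(1-\delta)n.
\end{equation}

Choose $Q$ and $J$ large, and then $M$ large, so that the ratio of the bounds \eqref{eq:on} and \eqref{eq:off} exceeds $f\psi-\epsilon$. Both bounds hold from any starting state, so they add up over independent repetitions of the whole sequence. This overcomes any additive constant. Averaging over the coins of a randomized algorithm completes the proof.
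\end{proof}

\subsection{Bipartite case}

\begin{restated}{Theorem~\ref{thm:bip}}
For bipartite graphs and $B$-bounded losses, the algorithm of Figure~\ref{fig:bip} is $(B+2)$-competitive. Round $t$ requires one minimum cut computation on $O(kt)$ nodes.
\end{restated}
\begin{proof}
\emph{The lattice.} Encode $S$ by $y\in\{0,1\}^V$, where $y(i)=1$ means $i\in S$ for $i\in V_1$, and means $i\notin S$ for $i\in V_2$. An edge between $i\in V_1$ and $j\in V_2$ becomes the constraint $y(i)\le y(j)$. The states thus form a lattice under the coordinatewise order $\preceq$.

In this encoding, complaint losses and $\pi_\lambda$ are affine. Each fixing cost is $c_i$ times the positive part of a difference of two bits. The cost of a sequence of states is therefore a directed cut function plus an affine function, and the edge constraints are arcs of infinite capacity. This gives the minimum cut computation. It also shows that $W_t$ is submodular, because minimizing over some of the arguments preserves submodularity.

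Let $m(S)=c(S\cap V_1)-c(S\cap V_2)$, so that $\pi_\lambda(S)=c(S\cap V_2)+\lambda m(S)$. If $S\preceq S'$, then $c(S\triangle S')=m(S')-m(S)$. For a submodular function $F$ and $\lambda\in[0,1]$, put $h_F(\lambda)=\min_S[F(S)-\pi_\lambda(S)]$. This function is piecewise linear. Away from its breakpoints, all minimizers have $m(S)=-h_F'(\lambda)$. The meet and join of two minimizers are minimizers, so they have the same value of $m$ and coincide. Hence the minimizer $S_F$ is unique for almost every $\lambda$, and
\begin{equation}\label{eq:slope}
\E[m(S_F)]=h_F(0)-h_F(1).
\end{equation}

We need one comparison principle. Let $S$ minimize a submodular function $F$, and let $S'$ be the unique minimizer of $F+g$. Then
\begin{equation}\label{eq:mono}
S\preceq S'\ \text{ if $g$ is nonincreasing},\qquad S'\preceq S\ \text{ if $g$ is nondecreasing}.
\end{equation}
In the first case, $F(S\vee S')\le F(S')+F(S)-F(S\wedge S')\le F(S')$ and $g(S\vee S')\le g(S')$. Uniqueness gives $S\vee S'=S'$. The second case is symmetric.

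\emph{One round.} Write $h_t=h_{W_t}$. Then $h_0=0$, $S_1=\emptyset$, and $h_T\le\min_SW_T(S)=\OPT$. Define
\[
F_1(S)=W_{t-1}(S)+\ell_t(V_1\setminus S),\qquad F_2(S)=F_1(S)+\ell_t(V_2\setminus S).
\]
By \eqref{eq:work}, $W_t\le F_2$. Since $c(S\setminus S')\ge\pi_\lambda(S)-\pi_\lambda(S')$, the same equation gives $h_t\ge h_{F_2}$. Thus $h_t=h_{F_2}$, and $S_{t+1}=S_{F_2}$ almost surely. Moreover, $h_{t-1}\le h_{F_1}\le h_t$.

The function $\ell_t(V_1\setminus S)$ is nonincreasing along $\preceq$, and $\ell_t(V_2\setminus S)$ is nondecreasing. By \eqref{eq:mono}, almost surely $S_t\preceq S_{F_1}$ and $S_{t+1}\preceq S_{F_1}$. Now \eqref{eq:slope} yields
\begin{align*}
\E[c(S_t\triangle S_{F_1})]&=[h_{F_1}(0)-h_{t-1}(0)]-[h_{F_1}(1)-h_{t-1}(1)]\le h_t(0)-h_{t-1}(0),\\
\E[c(S_{F_1}\triangle S_{t+1})]&=[h_t(1)-h_{F_1}(1)]-[h_t(0)-h_{F_1}(0)]\le h_t(1)-h_{t-1}(1).
\end{align*}

\emph{Fixing costs.} Let $C=\sum_{t=1}^Tc(S_{t+1}\setminus S_t)$, which bounds the fixing costs of the algorithm. We have $2C=\sum_tc(S_t\triangle S_{t+1})+c(S_{T+1})$, so
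\begin{equation}\label{eq:move}
2\,\E[C]\le h_T(0)+h_T(1)+\E[c(S_{T+1})].
\end{equation}
To bound the last term, let $\hat h(\lambda)=\min_S[W_T(S)-\lambda c(S\cap V_1)]$, with minimizer $\hat S$. Then $\hat h(0)=\OPT$ and $\hat h(1)=h_T(1)$. Almost surely, $c(\hat S\cap V_1)=-\hat h'(\lambda)$. Applying \eqref{eq:mono} with the nondecreasing function $g(S)=-(1-\lambda)c(S\cap V_2)$ gives $S_{T+1}\preceq\hat S$. Therefore
\[
\E[c(S_{T+1}\cap V_1)]\le\E[c(\hat S\cap V_1)]=\OPT-h_T(1).
\]
Exchanging the two sides, and $\lambda$ with $1-\lambda$, gives $\E[c(S_{T+1}\cap V_2)]\le\OPT-h_T(0)$. Substituting into \eqref{eq:move}, we get $\E[C]\le\OPT$.

\emph{Complaint losses.} Almost surely,
\[
h_t(\lambda)=F_2(S_{t+1})-\pi_\lambda(S_{t+1})\ge h_{t-1}(\lambda)+\ell_t(V\setminus S_{t+1}).
\]
Hence $\sum_t\ell_t(V\setminus S_{t+1})\le h_T(\lambda)\le\OPT$. Since the losses are $B$-bounded,
\[
\ell_t(V\setminus S_t)\le\ell_t(V\setminus S_{t+1})+B\,c(S_{t+1}\setminus S_t).
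\]
Altogether, $\E[\Loss(\cA)]\le\OPT+(B+1)\E[C]\le(B+2)\,\OPT$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:biplow}}
For every $B>0$, some star with unit costs admits no randomized ratio below $\max(2,B+\frac32)$ for $B$-bounded losses.
\end{restated}
\begin{proof}
For the bound $2$, we use a result of Chrobak et al.\ \cite{CLRW} on page migration between two points. There, a request away from the page costs $1$, and the page may then be moved at an integer cost $D$. They show that no randomized algorithm has ratio below $2+1/(2D)$, even with an additive constant. Take a single edge, with complaints of size $1/D\le B$. By the conversion in Section~\ref{sec:model}, an algorithm can keep exactly one endpoint fixed at all times, at an extra cost of at most $1$. After scaling by $D$, it is a page migration algorithm. Our $\OPT$ is at most $1$ plus $1/D$ times the page migration optimum, so the lower bound transfers.

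For the other bound, take a star with $n$ leaves and let $\eta=B/(n(B+1))$. The losses consist of independent cycles. In each round of a cycle, we toss a coin until it first shows heads, which has probability $\eta$ per toss. On tails, the center receives loss $B$. On heads, every leaf receives loss $B$ in that round and in the next $\lceil1/B\rceil$ rounds, and the cycle ends.

Consider a round with a toss. The algorithm chooses its state without knowing the outcome. If the center is unfixed, the round costs at least $(1-\eta)B$ in expectation. If the center is fixed, all leaves are unfixed. Heads then costs $nB$ at once, and at least $1$ per leaf in the rest of the cycle, through fixing or complaints. Charging these costs to the toss gives an expectation of at least $\eta n(B+1)=B$. A cycle has $1/\eta$ tosses on average, so its expected cost is at least $(1-\eta)n(B+1)$.

Let $Z$ be the total loss at the center in a cycle. After an initial cost of $n$, an offline solution pays at most $\min(Z,n+1)$ per cycle. It either keeps the leaves fixed, or switches to the center and back. As $n\to\infty$, the variable $Z/n$ converges in distribution to an exponential variable with mean $B+1$. With $s=1/(B+1)$, the ratio of the online bound to $\E[\min(Z,n+1)]$ therefore tends to
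\[
\frac{1}{1-e^{-s}}=\frac12+\frac12\coth\frac s2>\frac12+\frac1s=B+\frac32.
\]
Taking $n$ large, and then many cycles, proves the bound.
\end{proof}

\end{document}
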